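\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\al}{\mathrm{al}}
\newcommand{\ep}{\mathrm{ep}}
\newcommand{\bp}{\mathrm{bp}}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}

\title{Equilibria among Risk-Averse Bayesian Learners:\\ A Short Proof of Stability and Finite-Sample Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the type distribution of a Bayesian game is learned from data, the equilibrium played in each round differs from the oracle equilibrium under the true distribution. Tao and Xu (2026) bound this difference for risk-averse players in two models, one with nested risk measures (BNE-RABL) and one with Bayesian predictive distributions (BNE-BPD). We give a short, self-contained proof of their convergence theorem for both models. A direct comparison of two equilibria replaces the analysis of the optimal response operator, and one pointwise majorant replaces the separate posterior estimates. We recover the rate and the constant for BNE-RABL. For BNE-BPD, the argument needs no estimate of the predictive normalizing constant, which removes a sample-size threshold and a factor of two. Uniqueness is a special case of the comparison, and existence follows from a single modulus of continuity.
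\end{abstract}

\noindent\textbf{Keywords.} Bayesian Nash equilibrium, risk measure, posterior contraction, stability, finite-sample bound

\section{Introduction}

In a Bayesian game, each player acts on a privately observed type, and a Bayesian Nash equilibrium (BNE) prescribes an optimal action for every type \citep{harsanyi1967}. The equilibrium depends on the joint distribution of the types. If the players estimate this distribution from earlier rounds, one wants to know how fast their equilibrium approaches the oracle BNE, which they would play if they knew it.

\citet{tx}, abbreviated TX below, answer this question for risk-averse players with heterogeneous priors. In their BNE among risk-averse Bayesian learners (BNE-RABL), an inner risk measure acts on the rivals' types and an outer one on the unknown parameter. In their BNE based on Bayesian predictive distributions (BNE-BPD), the parameter is integrated out first. Their main result, Theorem~6.1, states that the BNE-RABL is stable under changes of beliefs and converges to the oracle BNE at an explicit non-asymptotic rate. Their Theorem~6.2 is the version for BNE-BPD. We know of no other proof of these theorems.

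The proof in TX follows a line of work built on the optimal response operator. \citet{meirowitz2003} and \citet{guo2021} apply Schauder's theorem to this operator. \citet{su2026} give conditions under which it is a contraction and study the stability of risk-neutral equilibria. By contrast, the variational inequality literature compares two solutions directly through their first-order conditions; see \citet{dafermos1988} for strongly monotone problems, and \citet{scutari2014} and \citet{parise2019} for games with blockwise dominance. We borrow this classical device and apply it type by type. Our proof is simpler than that of TX in three respects.

\begin{itemize}
\item[(a)] \textbf{One comparison for stability and uniqueness.}
TX prove two sensitivity estimates for the optimal response, one in the rivals' strategies and one in the beliefs, and join them through the fixed-point equations. We vary strategies and beliefs together in one chain of inequalities (Lemma~\ref{lem:compare}). It uses no response operator, covers both models, and contains uniqueness.

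\item[(b)] \textbf{One majorant for both convergence rates.}
TX localize three posterior integrals: the nested gradient, and the numerator and denominator of the conditional predictive distribution. The denominator must be bounded away from zero, which they achieve after an additional number of rounds. We use one pointwise bound (Lemma~\ref{lem:bounds}(ii)), once for each model, and never divide by that denominator (Theorems~\ref{thm:rabl} and~\ref{thm:bpd}).

\item[(c)] \textbf{One modulus for existence.}
Our convergence proof is independent of the existence theory. To show that the equilibria exist, we keep Schauder's theorem but drop Berge's theorem and the covering argument of TX (Theorem~\ref{thm:exist}).
\end{itemize}

Section~\ref{sec:prelim} describes the two models, and Section~\ref{sec:exist} treats existence and uniqueness. Section~\ref{sec:rate} derives the rates, and Section~\ref{sec:end} closes the paper. A reader interested only in the main theorem needs Sections~\ref{sec:prelim}, \ref{sec:unique} and~\ref{sec:rabl}. No result of TX is used in any proof.

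\section{Preliminaries}\label{sec:prelim}

\subsection{Risk measure}

We write $\rho_P(Y)$ for the risk of a bounded loss $Y$ under a distribution $P$. All risk measures in this paper are law invariant, monotone, convex and cash invariant, the last meaning that $\rho_P(Y+c)=\rho_P(Y)+c$ for constants $c$. Monotonicity and cash invariance give
\begin{equation}\label{eq:nonexp}
|\rho_P(Y)-\rho_P(Y')|\le\sup|Y-Y'|.
\end{equation}

\subsection{Repeated Bayesian game and equilibria}

Player $i\in N:=\{1,\dots,n\}$ has an action set $\mathcal A_i$ and a type set $\Theta_i$, both nonempty compact convex subsets of Euclidean spaces, and a continuous loss $c_i(a_i,a_{-i},\theta_i,\theta_{-i})$. A strategy is a measurable map $f_i:\Theta_i\to\mathcal A_i$.

The type profiles of successive rounds are independent draws from $\eta(\cdot;\zeta^*)$, a member of a known family $\{\eta(\cdot;\zeta):\zeta\in\mathcal Z\}$. Under $\zeta$, let $p_i(\theta_i;\zeta)$ be the marginal density of $\theta_i$ and $\eta(\cdot\mid\theta_i;\zeta)$ the conditional distribution of $\theta_{-i}$. A belief $\mu_i$ is a probability measure on $\mathcal Z$, and its conditional predictive distribution is
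\begin{equation}\label{eq:bpd}
\nu_i(\cdot\mid\theta_i):=\frac{\E_{\mu_i}[\,p_i(\theta_i;\zeta)\,\eta(\cdot\mid\theta_i;\zeta)\,]}{\E_{\mu_i}[\,p_i(\theta_i;\zeta)\,]}.
\end{equation}
Given $(a_i,f_{-i},\theta_i)$, the player's random loss is $X(\theta_{-i}):=c_i(a_i,f_{-i}(\theta_{-i}),\theta_i,\theta_{-i})$. Its objective under a belief profile $\mu=(\mu_1,\dots,\mu_n)$ is
\begin{equation}\label{eq:v}
v_{i,\mu}(a_i,f_{-i},\theta_i):=
\begin{cases}
\rho^{\ep}_{\mu_i}\big(\rho^{\al}_{\eta(\cdot\mid\theta_i;\zeta)}(X)\big)&\text{in the BNE-RABL model},\\[3pt]
\rho^{\bp}_{\nu_i(\cdot\mid\theta_i)}(X)&\text{in the BNE-BPD model}.
\end{cases}
\end{equation}
The superscripts stand for epistemic, aleatoric and Bayesian predictive. As in TX, these expressions are taken to be well defined.

\begin{definition}[Interim equilibrium]
A strategy profile $f$ is an equilibrium under $\mu$ if $f_i(\theta_i)$ minimizes $v_{i,\mu}(\cdot,f_{-i},\theta_i)$ over $\mathcal A_i$ for all $i\in N$ and $\theta_i\in\Theta_i$.
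\end{definition}

In round $t$ the beliefs are the posteriors $\mu^t$ given the first $t-1$ type profiles, with conditional predictive distributions $\nu_i^t(\cdot\mid\theta_i)$. An \emph{oracle BNE} is an equilibrium under the profile $\mu^*$ of point masses at $\zeta^*$. Up to an additive constant, $v_{i,\mu^*}$ is the risk of $X$ under $\eta(\cdot\mid\theta_i;\zeta^*)$, measured by $\rho^{\al}$ or $\rho^{\bp}$ according to the model.

The following condition is in force throughout.

\begin{assumption}[TX, Assumption 5.1(a)]\label{as:convex}
For each $i\in N$, there is $M_i>0$ such that $c_i-\frac{M_i}{2}\|a_i\|^2$ is convex in $a_i$.
\end{assumption}

Then $v_{i,\mu}$ is $M_i$-strongly convex in $a_i$ as well. Indeed, cash invariance moves the term $-\frac{M_i}{2}\|a_i\|^2$ inside the risk measures in \eqref{eq:v}, and monotone convex functionals preserve convexity.

\subsection{Notation}

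The symbol $\nabla$ denotes the gradient in the player's own action, and vector inequalities are componentwise. We put $\|f_i\|_\infty:=\sup_{\theta_i}\|f_i(\theta_i)\|$ and $\|f\|_\infty:=\max_i\|f_i\|_\infty$. The total variation distance is $\|P-Q\|_1:=\int|dP-dQ|$, which is at most $2$ for probability measures. TX compute with this normalization in their Section~6; see Remark~\ref{rem:tv}.

\section{Existence and uniqueness of BNE-RABL and BNE-BPD}\label{sec:exist}

\subsection{Existence of a continuous equilibrium}

\begin{assumption}[TX, Assumptions 5.1(b),(d) and 5.3]\label{as:cont}
For each $i\in N$:
(a) $\eta(\cdot\mid\theta_i;\zeta)$ is continuous in $\theta_i$ for $\|\cdot\|_1$, uniformly in $\zeta$;
(b) as a function of the law of the loss, $\rho^{\al}$ (respectively $\rho^{\bp}$) is uniformly continuous for $\|\cdot\|_1$ on the laws supported in the range of $c_i$;
(c) in the BNE-BPD model, $\theta_i\mapsto p_i(\theta_i;\cdot)$ is continuous into $L^1(\mu_i)$ and $\E_{\mu_i}[p_i(\theta_i;\zeta)]>0$ for all $\theta_i$.
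\end{assumption}

The continuity in (c) holds when $p_i$ is continuous in $\theta_i$ uniformly in $\zeta$, which is the form of the hypothesis that TX use in proving their Lemma~5.4.

\begin{theorem}\label{thm:exist}
Under Assumptions~\ref{as:convex} and~\ref{as:cont}, each model has a continuous equilibrium under $\mu$.
\end{theorem}

\begin{proof}
In the BNE-BPD model, (a) and (c) make the numerator of \eqref{eq:bpd} continuous in $\theta_i$ for $\|\cdot\|_1$. The denominator is its total mass and is positive, so $\nu_i(\cdot\mid\theta_i)$ is continuous too. By compactness, this continuity, that in (a) and that of $c_i$ are all uniform. Passing to the law of $X$ does not increase $\|\cdot\|_1$. Hence, in both models, \eqref{eq:nonexp} and (b) provide a nondecreasing function $\varphi$ with $\varphi(0+)=0$ such that $u:=v_{i,\mu}(\cdot,f_{-i},\theta_i)$ and $w:=v_{i,\mu}(\cdot,f'_{-i},\theta'_i)$ always satisfy
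\[
\sup_{\mathcal A_i}|u-w|\le\varphi\big(\|f-f'\|_\infty+\|\theta_i-\theta_i'\|\big).
\]
The functions $u$ and $w$ are continuous by \eqref{eq:nonexp} and strongly convex, so they have unique minimizers $a=:\Psi_i(f)(\theta_i)$ and $a'=\Psi_i(f')(\theta_i')$. We add their quadratic growth inequalities, the tool used for equicontinuity by \citet{guo2021} and TX:
\[
M_i\|a-a'\|^2\le u(a')-u(a)+w(a)-w(a')\le2\varphi\big(\|f-f'\|_\infty+\|\theta_i-\theta_i'\|\big).
\]
Taking $f=f'$ shows that the range of $\Psi$ is equicontinuous, hence relatively compact by the Arzel\`a--Ascoli theorem. Taking $\theta_i=\theta_i'$ shows that $\Psi$ is continuous. By Schauder's theorem, a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact. Applied to $\Psi$ on the continuous strategy profiles, this gives an equilibrium.
\end{proof}

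\subsection{Stability and uniqueness under a dominance condition}\label{sec:unique}

\begin{assumption}[TX, Assumptions 5.2 and 5.4]\label{as:dom}
For each $i\in N$, the following hold with nonnegative constants that do not depend on the actions, the types, $\zeta$ or the posterior.
\begin{itemize}
\item[(a)] The loss $c_i$ is differentiable in $a_i$. Replacing $a_{-i}$ by $a'_{-i}$ changes $c_i$ by at most $\sum_{j\ne i}L^{c,0}_{ij}\|a_j-a_j'\|$ and $\nabla c_i$ by at most $\sum_{j\ne i}L^{c,1}_{ij}\|a_j-a_j'\|$.
\item[(b)] Let $\rho^\sigma$, $\sigma\in\{\al,\ep,\bp\}$, be a risk measure of the model. Let $Y,Y'$ be its arguments in \eqref{eq:v} for the same $(a_i,\theta_i)$ and any two profiles $f_{-i},f'_{-i}$. Then the risks are differentiable in $a_i$, and
\[
\|\nabla\rho^\sigma(Y)-\nabla\rho^\sigma(Y')\|\le\kappa_i^{\sigma,1}\sup\|\nabla Y-\nabla Y'\|+\kappa_i^{\sigma,0}\sup|Y-Y'|.
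\]
\item[(c)] The matrix $\Gamma$ has spectral radius less than one, where $\Gamma_{ii}:=0$ and, for $j\ne i$,
\[
M_i\Gamma_{ij}:=
\begin{cases}
\kappa_i^{\ep,1}\big(\kappa_i^{\al,1}L^{c,1}_{ij}+\kappa_i^{\al,0}L^{c,0}_{ij}\big)+\kappa_i^{\ep,0}L^{c,0}_{ij}&\text{for BNE-RABL},\\[3pt]
\kappa_i^{\bp,1}L^{c,1}_{ij}+\kappa_i^{\bp,0}L^{c,0}_{ij}&\text{for BNE-BPD}.
\end{cases}
\]
\end{itemize}
\end{assumption}

Substitute (a) into (b). For the nested objective, substitute the result and \eqref{eq:nonexp} into (b) once more. For every posterior profile $\mu'$, this gives
\begin{equation}\label{eq:cross}
\|\nabla v_{i,\mu'}(a_i,f_{-i},\theta_i)-\nabla v_{i,\mu'}(a_i,f'_{-i},\theta_i)\|\le M_i\sum_{j\in N}\Gamma_{ij}\|f_j-f_j'\|_\infty .
\end{equation}

\begin{lemma}\label{lem:compare}
In either model, let $f$ and $f'$ be equilibria under $\mu$ and $\mu'$, with objectives differentiable in the own action. Suppose that $\mu'$ satisfies \eqref{eq:cross} for a nonnegative matrix $\Gamma$ of spectral radius less than one. Then
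\begin{equation}\label{eq:stable}
\|f-f'\|_\infty\le\max_{i\in N}\sum_{j\in N}[(I-\Gamma)^{-1}]_{ij}\,\bar d_j,
\end{equation}
where $\bar d_i:=\frac1{M_i}\sup_{\theta_i}\|(\nabla v_{i,\mu'}-\nabla v_{i,\mu})(f_i(\theta_i),f_{-i},\theta_i)\|$.
\end{lemma}

\begin{proof}
We may assume that $\bar d$ is finite. Let $d_i:=\|f_i-f_i'\|_\infty$, which is finite because $\mathcal A_i$ is compact. Fix $i$ and $\theta_i$. The action $a:=f_i(\theta_i)$ minimizes $u:=v_{i,\mu}(\cdot,f_{-i},\theta_i)$, and $a':=f_i'(\theta_i)$ minimizes $w:=v_{i,\mu'}(\cdot,f'_{-i},\theta_i)$. Thus $\nabla u(a)^\top(a-a')\le0\le\nabla w(a')^\top(a-a')$, and strong convexity of $w$ yields
\begin{align*}
M_i\|a-a'\|^2&\le(\nabla w(a)-\nabla w(a'))^\top(a-a')\\
&\le(\nabla w(a)-\nabla u(a))^\top(a-a')\le M_i\big((\Gamma d)_i+\bar d_i\big)\|a-a'\|.
\end{align*}
The last step inserts $\nabla v_{i,\mu'}(a,f_{-i},\theta_i)$ and uses \eqref{eq:cross}. Hence $d\le\bar d+\Gamma d$. Iteration gives $d\le\sum_{k=0}^{m-1}\Gamma^k\bar d+\Gamma^md$, and the right-hand side tends to $(I-\Gamma)^{-1}\bar d$.
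\end{proof}

For $\mu=\mu'$ we have $\bar d=0$. So under Assumption~\ref{as:dom}, each model has at most one equilibrium in each round, which is Theorems~5.2 and~5.4 of TX.

\section{Non-asymptotic convergence of BNE}\label{sec:rate}

By Lemma~\ref{lem:compare}, it remains to bound $\nabla v_{i,\mu^t}-\nabla v_{i,\mu^*}$. Once $i$ and $\theta_i$ are fixed, we write $P_\zeta:=\eta(\cdot\mid\theta_i;\zeta)$ and $P_*:=P_{\zeta^*}$.

\subsection{Non-asymptotic convergence of BNE-RABL}\label{sec:rabl}

\begin{assumption}[TX, Assumption 6.1]\label{as:post}
For each $i\in N$ and $\epsilon\in(0,1)$, there are $c_1>0$, $c_2(\epsilon)>0$ and $T(\epsilon)\ge2$ such that, for every $t>T(\epsilon)$, with probability at least $1-\epsilon$ over the observed types,
\begin{equation}\label{eq:post}
\E_{\mu_i^t}\|\zeta-\zeta^*\|^2\le c_2(\epsilon)(t-1)^{-c_1}.
\end{equation}
\end{assumption}

We apply this with $\epsilon/n$ and take the worst constants over the players. Thus we may assume that $c_2(\epsilon)\ge1$ and that \eqref{eq:post} holds for all players on a single event $\Omega_t$ of probability at least $1-\epsilon$.

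\begin{assumption}[TX, Assumptions 6.2--6.4 and 6.6]\label{as:reg}
For each $i\in N$, the following hold with constants that do not depend on $(a_i,f_{-i},\theta_i)$, $\zeta$ or the posterior.
\begin{itemize}
\item[(a)] $\|\nabla c_i\|\le\bar g_i$.
\item[(b)] Each risk measure $\rho^\sigma$ of the model is gradient regular: $\nabla\rho^\sigma_P(Y)=\E_P[\omega^\sigma_P\nabla Y]$ for the distributions $P$ and arguments $Y$ in \eqref{eq:v}, where the weight, which may depend on $Y$, satisfies $0\le\omega^\sigma_P\le\bar\omega_i^\sigma$ and $\E_P[\omega_P^\sigma]=1$.
\item[(c)] The weights of the loss $X$ satisfy $\E_{P_*}|\omega^\sigma_P-\omega^\sigma_{P_*}|\le\lambda_i^\sigma\|P-P_*\|_1$, where $(\sigma,P)=(\al,P_\zeta)$ for BNE-RABL and $(\sigma,P)=(\bp,\nu_i^t(\cdot\mid\theta_i))$ for BNE-BPD.
\item[(d)] For some $r_i\in(0,2]$ and $\epsilon_i>0$, we have $\|P_\zeta-P_*\|_1\le L_{\eta,i}\|\zeta-\zeta^*\|^{r_i}$ whenever $\|\zeta-\zeta^*\|<\epsilon_i$.
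\end{itemize}
\end{assumption}

Put $\underline r:=\min_ir_i$. The rate to be proved is
\[
\tau_t:=c_2(\epsilon)\,(t-1)^{-\underline r\,c_1/2}.
\]

\begin{lemma}\label{lem:bounds}
Under Assumptions~\ref{as:post} and~\ref{as:reg}, we have the following two bounds.
\begin{itemize}
\item[(i)] For $(\sigma,P)$ as in Assumption~\ref{as:reg}(c),
\[
\|\nabla\rho^\sigma_P(X)-\nabla\rho^\sigma_{P_*}(X)\|\le\bar g_i\min\big\{2,\ (\bar\omega_i^\sigma+\lambda_i^\sigma)\|P-P_*\|_1\big\}.
\]
\item[(ii)] Let $\alpha,\beta\ge0$ and $R>0$. Let $h\le\beta$ be a measurable function on $\mathcal Z$ with $h(\zeta)\le\alpha\|\zeta-\zeta^*\|^{r_i}$ whenever $\|\zeta-\zeta^*\|<R$. Then $\E_{\mu_i^t}[h]\le(\alpha+\beta/R^2)\,\tau_t$ on $\Omega_t$.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{Part (i).} The difference is the integral of $\nabla X$ against
\[
\omega^\sigma_PP-\omega^\sigma_{P_*}P_*=\omega^\sigma_P(P-P_*)+(\omega^\sigma_P-\omega^\sigma_{P_*})P_*.
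\]
The left side is a difference of probability measures, so its norm is at most $2$. The right side has norm at most $(\bar\omega_i^\sigma+\lambda_i^\sigma)\|P-P_*\|_1$.

\underline{Part (ii).} With $x:=\|\zeta-\zeta^*\|^2$, we have $h\le\alpha x^{r_i/2}+\beta x/R^2$ on all of $\mathcal Z$. This majorant is concave in $x$, so $\E_{\mu_i^t}[h]\le\alpha s^{r_i/2}+\beta s/R^2$, where $s:=\E_{\mu_i^t}[x]$. By \eqref{eq:post}, both $s^{r_i/2}$ and $s$ are at most $\tau_t$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[TX, Theorem 6.1]\label{thm:rabl}
Let the BNE-RABL model satisfy Assumptions~\ref{as:convex} and~\ref{as:dom}.
\begin{itemize}
\item[(i)] Any equilibria $f$ and $f'$ under posterior profiles $\mu$ and $\mu'$ satisfy \eqref{eq:stable}.
\item[(ii)] Let Assumptions~\ref{as:post} and~\ref{as:reg} also hold, let $f^{t*}$ be the equilibrium in round $t$, and let $f^*$ be an oracle BNE. For every $\epsilon\in(0,1)$ and $t>T(\epsilon)$, with probability at least $1-\epsilon$,
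\begin{equation}\label{eq:rate}
\|f^{t*}-f^*\|_\infty\le\Big(\max_{i\in N}\sum_{j\in N}[(I-\Gamma)^{-1}]_{ij}\,C_j\Big)\,c_2(\epsilon)\,(t-1)^{-\underline r\,c_1/2},
\end{equation}
where
\[
C_i:=\frac{\bar\omega_i^{\ep}\,\bar g_i}{M_i}\Big(L_{\eta,i}(\bar\omega_i^{\al}+\lambda_i^{\al})+\frac2{\epsilon_i^2}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Part (i).} This is Lemma~\ref{lem:compare}.

\underline{Part (ii).} Work on $\Omega_t$, fix $i$ and $(a_i,f_{-i},\theta_i)$, and let $G(\zeta):=\nabla\rho^{\al}_{P_\zeta}(X)-\nabla\rho^{\al}_{P_*}(X)$. By Lemma~\ref{lem:bounds}(i) and Assumption~\ref{as:reg}(d), we may apply Lemma~\ref{lem:bounds}(ii) to $h=\|G\|$ with $\alpha=\bar g_iL_{\eta,i}(\bar\omega_i^{\al}+\lambda_i^{\al})$, $\beta=2\bar g_i$ and $R=\epsilon_i$. Since the epistemic weight has mean one,
\[
\|\nabla v_{i,\mu^t}-\nabla v_{i,\mu^*}\|=\big\|\E_{\mu_i^t}[\omega^{\ep}_{\mu_i^t}\,G]\big\|\le\bar\omega_i^{\ep}\,\E_{\mu_i^t}[h]\le M_iC_i\tau_t .
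\]
Lemma~\ref{lem:compare} with $(\mu,\mu')=(\mu^*,\mu^t)$ gives \eqref{eq:rate}.
\end{proof}

Because $c_2(\epsilon)\ge1$, the product $C_ic_2(\epsilon)$ is exactly the constant $D_i(\epsilon)$ of TX. Their remaining hypotheses are those of Assumption~\ref{as:cont}, under which Theorem~\ref{thm:exist} supplies $f^{t*}$ and $f^*$.

\subsection{Non-asymptotic convergence of BNE-BPD}

In \eqref{eq:bpd}, the player's own type reweights the posterior. The next condition controls this reweighting.

\begin{assumption}[TX, Assumption 6.5]\label{as:ratio}
There are positive constants $L_{p,i}$, $\delta$ and $\bar l$ such that, for all $i$ and $\theta_i$, we have $p_i(\theta_i;\zeta^*)>0$ and the ratio $l(\zeta):=p_i(\theta_i;\zeta)/p_i(\theta_i;\zeta^*)$ satisfies $l\le\bar l$ on $\mathcal Z$ and $|\log l(\zeta)|\le L_{p,i}\|\zeta-\zeta^*\|$ whenever $\|\zeta-\zeta^*\|<\delta$.
\end{assumption}

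We shrink $\delta$ so that $\delta\le\min_i\epsilon_i$, as TX do implicitly, and put $b_i:=\exp(L_{p,i}\delta)$.

\begin{theorem}[TX, Theorem 6.2]\label{thm:bpd}
Let the BNE-BPD model satisfy Assumptions~\ref{as:convex} and~\ref{as:dom}.
\begin{itemize}
\item[(i)] Any equilibria $f$ and $f'$ under posterior profiles $\mu$ and $\mu'$ satisfy \eqref{eq:stable}.
\item[(ii)] If Assumptions~\ref{as:post}--\ref{as:ratio} also hold, then the conclusion of Theorem~\ref{thm:rabl}(ii) holds for this model, with $C_i$ replaced by
\[
C_i^{\bp}:=\frac{(\bar\omega_i^{\bp}+\lambda_i^{\bp})\,\bar g_i\,b_i}{M_i}\Big(b_iL_{\eta,i}+\frac{2\bar l}{\delta^2}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Part (i).} This is Lemma~\ref{lem:compare}.

\underline{Part (ii).} Work on $\Omega_t$, fix $i$ and $\theta_i$, and write $\E$ for $\E_{\mu_i^t}$. Let $\nu:=\nu_i^t(\cdot\mid\theta_i)$, $\Delta:=\|\nu-P_*\|_1$ and $\Delta_\zeta:=\|P_\zeta-P_*\|_1$. Clearing the denominator in \eqref{eq:bpd} gives $\E[l]\,(\nu-P_*)=\E[l\,(P_\zeta-P_*)]$. Taking norms, we find $\E[l\,(\Delta_\zeta-\Delta)]\ge0$. Therefore
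\[
h(\zeta):=\Delta/b_i+l(\zeta)(\Delta_\zeta-\Delta)\qquad\text{satisfies}\qquad\Delta\le b_i\,\E[h].
\]
If $\|\zeta-\zeta^*\|<\delta$, then $1/b_i\le l\le b_i$, and so $h\le l\Delta_\zeta\le b_iL_{\eta,i}\|\zeta-\zeta^*\|^{r_i}$. For every $\zeta$, we have $h\le\Delta+\bar l(2-\Delta)\le2\bar l$, since $\bar l\ge l(\zeta^*)=1$. Lemma~\ref{lem:bounds}(ii) now yields
\[
\Delta\le b_i\big(b_iL_{\eta,i}+2\bar l/\delta^2\big)\tau_t .
\]
By Lemma~\ref{lem:bounds}(i), $\|\nabla v_{i,\mu^t}-\nabla v_{i,\mu^*}\|\le M_iC_i^{\bp}\tau_t$. Lemma~\ref{lem:compare} with $(\mu,\mu')=(\mu^*,\mu^t)$ finishes the proof.
\end{proof}

Turning a bound on a ratio into a sign condition on a difference is familiar from fractional programming \citep{dinkelbach1967}. Here it makes a lower bound on $\E[l]$ unnecessary. As a result, the extra threshold $t>\hat T(\delta,\epsilon)$ of TX disappears, and $C_i^{\bp}c_2(\epsilon)$ is half of their expression $D_i^{\bp}(\epsilon,\delta)$. The gradient estimate that forms part~(i) of their theorem is contained in Lemma~\ref{lem:bounds}(i), whose proof uses only Assumption~\ref{as:reg}(a)--(c).

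\begin{corollary}[TX, Corollary 6.1]
Let the hypotheses of Theorems~\ref{thm:rabl}(ii) and~\ref{thm:bpd}(ii) hold with a common oracle BNE, as is the case when $\rho^{\bp}=\rho^{\al}$. For $t>T(\epsilon)$, with probability at least $1-\epsilon$, the distance between the BNE-RABL and the BNE-BPD of round $t$ is at most the sum of the two bounds.
\end{corollary}

\begin{proof}
Both bounds hold on the same event $\Omega_t$, so the triangle inequality applies.
\end{proof}

\begin{remark}\label{rem:tv}
TX define the total variation metric as $\frac12\|\cdot\|_1$, although their Section~6 computes with $\|\cdot\|_1$. If their hypotheses are read with the factor $\frac12$, then Assumption~\ref{as:reg} holds with $(2L_{\eta,i},\lambda_i^\sigma/2)$ in place of $(L_{\eta,i},\lambda_i^\sigma)$. This at most doubles the gradient estimate and the constants $C_i$ and $C_i^{\bp}$. Their rate statements assert only the existence of $c_2(\epsilon)$, which absorbs this factor, so they follow under either reading.
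\end{remark}

\section{Concluding remarks}\label{sec:end}

The finite-sample guarantees of TX follow from one comparison of first-order conditions and the two elementary bounds of Lemma~\ref{lem:bounds}. Fixed-point theory and continuity in the types are needed only for existence. As in TX, the contraction rate \eqref{eq:post} of the posterior is a hypothesis.

Lemma~\ref{lem:compare} asks for dominance in only one of the two games, so we may also apply it with $(\mu,\mu')=(\mu^t,\mu^*)$. Theorem~\ref{thm:rabl}(ii) then needs Assumption~\ref{as:dom}(b) only for $\rho^{\al}$ at $\zeta^*$, and Assumption~\ref{as:dom}(c) only for the oracle matrix $\Gamma_{ij}=(\kappa_i^{\al,1}L^{c,1}_{ij}+\kappa_i^{\al,0}L^{c,0}_{ij})/M_i$, $j\ne i$. With this matrix, \eqref{eq:rate} holds for every equilibrium of round $t$, whether or not it is unique, and the constants $\kappa_i^{\ep,0}$ and $\kappa_i^{\ep,1}$ play no role.

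\begin{thebibliography}{9}

\bibitem[Dafermos(1988)]{dafermos1988}
Dafermos, S. (1988). Sensitivity analysis in variational inequalities. \emph{Mathematics of Operations Research}, 13(3):421--434.

\bibitem[Dinkelbach(1967)]{dinkelbach1967}
Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498.

\bibitem[Guo et~al.(2021)]{guo2021}
Guo, S., Xu, H., and Zhang, L. (2021). Existence and approximation of continuous Bayesian Nash equilibria in games with continuous type and action spaces. \emph{SIAM Journal on Optimization}, 31(4):2481--2507.

\bibitem[Harsanyi(1967)]{harsanyi1967}
Harsanyi, J.~C. (1967). Games with incomplete information played by ``Bayesian'' players, Part I. \emph{Management Science}, 14(3):159--182.

\bibitem[Meirowitz(2003)]{meirowitz2003}
Meirowitz, A. (2003). On the existence of equilibria to Bayesian games with non-finite type and action spaces. \emph{Economics Letters}, 78(2):213--218.

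\bibitem[Parise and Ozdaglar(2019)]{parise2019}
Parise, F. and Ozdaglar, A. (2019). A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. \emph{Games and Economic Behavior}, 114:47--82.

\bibitem[Scutari et~al.(2014)]{scutari2014}
Scutari, G., Facchinei, F., Pang, J.-S., and Palomar, D.~P. (2014). Real and complex monotone communication games. \emph{IEEE Transactions on Information Theory}, 60(7):4197--4231.

\bibitem[Su and Xu(2026)]{su2026}
Su, Z. and Xu, H. (2026). Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis. arXiv:2511.15457, version of May 2026.

\bibitem[Tao and Xu(2026)]{tx}
Tao, Y. and Xu, H. (2026). Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees. arXiv:2609.08274.

\end{thebibliography}

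\end{document}
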